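\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Rates for Variational Inference: Near-Optimal Query Complexity\\ via Adaptive Preconditioning and Low-Rank Curvature Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For log-concave, log-smooth targets, the known guarantees for Black-Box Variational Inference (BBVI) over elliptic location-scale families decay like $E^{-1/2}$, where $E$ is the number of gradient evaluations. We obtain the rate $E^{-1}$ under the same hypotheses on the target and the family. Up to logarithms, our bound is at most the square of the previous one. For strongly log-concave targets on $\R^d$ with condition number $\kappa$, the same method reaches accuracy $\varepsilon$ with $\widetilde O((d^2+d\kappa)/\varepsilon)$ gradients, whereas earlier worst-case bounds are at least of order $d^2\kappa/\varepsilon$. We prove a lower bound that matches this up to logarithms in high dimension and applies to all randomized algorithms. With full Hessians the complexity is $\widetilde\Theta(d\kappa/\varepsilon)$. The upper bounds combine a growth property of the ELBO that needs no strong convexity, a low-rank curvature estimate, and a potential function for natural-gradient updates of the scale.
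\end{abstract}

\section{Introduction}

Variational Inference (VI) replaces a posterior density proportional to $e^{-f}$ on $\R^d$ by its closest approximation, in Kullback--Leibler divergence, within a tractable family. When the family consists of the laws of $\mu+\Sigma z$, with $z$ drawn from a fixed density $p$, one has to minimize the negative Evidence Lower Bound (ELBO)
\begin{equation}\label{eq:P}\tag{P}
\cL(\mu,\Sigma)=\E_{z\sim p}[f(\mu+\Sigma z)]-\log|\det\Sigma|.
\end{equation}
In Black-Box VI (BBVI), $f$ is accessible only through pointwise queries. We ask how small the gap $\cL-\min\cL$ can be made with $E$ queries.

For convex and smooth $f$, Domke, Garrigos and Gower \cite{DGG} proved the rate $E^{-1/2}$ for Stochastic Gradient Descent (SGD). Labarri\`ere, Molinari, Villa and Rosasco \cite[Theorem~4]{LMVR} established it for preconditioned minibatch SGD over all log-concave elliptic families, and Vaidyan, Alacaoglu and Friedlander \cite{VAF} obtained it for the last iterate.

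The known $E^{-1}$ rates assume strong convexity. For Gaussian families and condition number $\kappa$, reaching accuracy $\varepsilon$ costs $O(d^2\kappa^2/\varepsilon)$ gradients \cite{DGG,Kim23}, or to leading order $O(d\kappa/\varepsilon)$ full Hessians \cite{Kim26}. The latter amounts to $O(d^2\kappa/\varepsilon)$ Hessian-vector products. The only lower bound we know of is $\kappa^{1-o(1)}$ at a fixed accuracy, due to Park, Jang and Chen \cite{PJC}. We improve on both sides.
\begin{itemize}
\item We show that convexity of $f$ already makes \eqref{eq:P} grow quadratically near its minimizer, with an explicit constant (Theorem~\ref{thm:growth}).
\item We construct an unbiased positive semidefinite curvature estimate that uses $O(1)$ Hessian-vector products on average along the iterations. Gradient differences can replace these products (Theorem~\ref{thm:est} and Proposition~\ref{prop:est}).
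\item We obtain a gap of order $(d\kappa+d^2\log(ed))/E$. Here $\kappa$ is defined by the growth constant, so the result holds for every instance covered by \cite[Theorem~4]{LMVR} (Theorem~\ref{thm:main}).
\item We prove that both terms are necessary, up to logarithms (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:background} sets up the problem and presents the growth property and the estimates. Section~\ref{sec:main} contains the algorithm and the upper and lower bounds. Section~\ref{sec:general} gives the general convergence theorem behind the upper bounds, and Section~\ref{sec:conclusion} lists what remains open. Earlier work is discussed in Appendix~\ref{app:related}, and the proofs are in Appendices~\ref{app:proofs} and~\ref{app:aux}.

\paragraph{Notation}
For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\ip\cdot\cdot$ are the Frobenius norm and product. We write $\mathcal S^d_{++}$ for the positive definite matrices and $\mathcal P_\cM$ for the Euclidean projection onto $\cM$. The symbols $\lesssim$, $\gtrsim$ and $O$ hide absolute constants, while $\widetilde O$ and $\widetilde\Theta$ also hide logarithms. The letter $\kappa$ always denotes a condition number, and not the kurtosis as in \cite{LMVR}.

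\section{Background on Black-Box Variational Inference}\label{sec:background}

\subsection{Elliptic location-scale families}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $f$ is convex and $L$-smooth, and $f(x)\to\infty$ as $\|x\|\to\infty$. The density $p$ is rotation invariant and standardized, that is, $\E[zz^\top]=I$.
\end{assumption}

For convex $f$, coercivity is equivalent to the growth condition of \cite{LMVR}. The hypotheses of \cite[Theorem~4]{LMVR} are therefore Assumption~\ref{ass} together with log-concavity of $p$.

Formula \eqref{eq:P} defines $\cL(\mu,C)$ for any invertible $C$. By rotation invariance it depends on $C$ only through $CC^\top$. Its first term is convex on $\R^d\times\R^{d\times d}$. Hence $\cL$ is convex when $C$ ranges over $\mathcal S^d_{++}$, and also when $C$ ranges over the lower triangular matrices with positive diagonal. We write $\Delta=\cL-\inf\cL$ for the gap.

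Let $u$ be uniform in the unit ball. Let $\varrho$ be an independent radius with $\E\phi(\varrho)=\E[\|z\|^2\phi(\|z\|)]/d$ for all bounded $\phi$, and put $\tilde z=\varrho u$. The first identity below is Stein's lemma for elliptic laws \cite{LN}.

\begin{lemma}\label{lem:stein}
If $h$ has a Lipschitz gradient, then
\[
\bar H:=\E[\nabla h(z)z^\top]=\E[\nabla^2h(\tilde z)].
\]
For $h(z)=f(\mu+Cz)$ we have in addition
\begin{equation}\label{eq:varmu}
\E\|\nabla f(\mu+Cz)\|^2\le 2L\,\Delta(\mu,C)+L\tr\bar H .
\end{equation}
\end{lemma}

\subsection{Growth of the ELBO for elliptic location-scale families}

A coercive convex function grows at least linearly, and $(\mu,\Sigma)\mapsto\E\|\mu+\Sigma z\|$ is a norm. So the sublevel sets of $\cL$ in $\R^d\times\mathcal S^d_{++}$ are compact, and a minimizer $(\mu_*,\Sigma_*)$ exists (compare \cite[Theorem~1]{LMVR}). It is also a minimizer over all invertible scales. With $h_*(z)=f(\mu_*+\Sigma_*z)$, stationarity reads
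\begin{equation}\label{eq:opt}
\E[\nabla h_*(z)]=0,\qquad \E[\nabla h_*(z)z^\top]=I .
\end{equation}
By Lemma~\ref{lem:stein}, this gives $\Sigma_*^2\succeq I/L$. If $f$ is $m$-strongly convex, it also gives $\Sigma_*^2\preceq I/m$. In that case $\cL$ is $m$-strongly convex, because $\E\|a+Az\|^2=\|a\|^2+\|A\|_F^2$; see \cite{Domke20}. Our algorithm needs only the following weaker property.

\begin{definition}
Let $\alpha>0$, and let $\cM$ be a closed convex set containing $\mu_*$ and the starting point $\mu_0$. The pair $(\alpha,\cM)$ is \textbf{admissible} if $\alpha\|\Sigma_*\|^2\le1$ and
\[
\Delta(\mu,\Sigma)\ge\tfrac\alpha2\|\mu-\mu_*\|^2\qquad\text{for all }\mu\in\cM,\ \Sigma\in\mathcal S^d_{++}.
\]
We then set $\kappa=L/\alpha$, which is at least $1$.
\end{definition}

Even when $f$ is affine on large regions, \eqref{eq:opt} forces it to be curved on average around $\mu_*$. The next theorem, proved in Appendix~\ref{app:growth}, makes this quantitative.

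\begin{theorem}\label{thm:growth}
Suppose that $p$ is log-concave and let $\sigma\ge\|\Sigma_*\|$. There is an absolute constant $c_1\ge2$ such that, with $\lambda=c_1\log(2L\sigma^2)$, every $(\mu,\Sigma)$ satisfies
\[
\Delta(\mu,\Sigma)\ge\frac{s^2}{48L\sigma^2\lambda\,(s+4\lambda)},\qquad s=\|\Sigma_*^{-1}(\mu-\mu_*)\|.
\]
\end{theorem}

The right-hand side increases with $s$, and $s\ge\|\mu-\mu_*\|/\sigma$. This gives the first of the following admissible pairs.

\begin{corollary}\label{cor:adm}
Let $R\ge\|\mu_0-\mu_*\|$ and $\sigma\ge\|\Sigma_*\|$.
\begin{enumerate}
\item If $p$ is log-concave, then the ball $\cM$ of center $\mu_0$ and radius $R$ is admissible with $\kappa=48L^2\sigma^3\lambda(R+2\lambda\sigma)$.
\item If $f$ is $m$-strongly convex, then $\cM=\R^d$ is admissible with $\kappa=L/m$.
\end{enumerate}
\end{corollary}

\subsection{Gradient and curvature estimation}

The gradient of $\cL$ in $C$ is $C^{-\top}(\bar H-I)$, so updating the scale requires an estimate of $\bar H$.

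\begin{definition}
A random matrix $\widehat H\succeq0$ is a \textbf{$(\nu,b)$-estimate} for $h$ if
\[
\|\E\widehat H-\bar H\|\le b\qquad\text{and}\qquad\E\|\widehat H\|_F^2\le\nu(\tr\bar H+d).
\]
\end{definition}

Forming $\nabla^2h(\tilde z)$ takes $d$ products. At the optimum, however, this matrix has expected trace $d$, so on average few of its eigenvalues are large. The following procedure exploits this. Its input is a matrix $H\succeq0$, accessed through products $v\mapsto Hv$. Put $\ell=d\log(ed)$.
\begin{enumerate}
\item Draw independent $v_1',v_2',v_3'\sim\mathcal N(0,I)$ and compute $T=\frac13\sum_i\ip{v_i'}{Hv_i'}$. If $T=0$, return $0$.
\item Draw $N\in\{1,\dots,d\}$ with $\Prob(N\ge j\mid T)=q_j:=T/(T+(j-1)\ell)$.
\item Set $H_0=H$. For $j=1,\dots,N$, draw a fresh $v_j\sim\mathcal N(0,I)$ and define, with $0/0=0$,
\[
Y_j=\frac{(H_{j-1}v_j)(H_{j-1}v_j)^\top}{\ip{v_j}{H_{j-1}v_j}},\qquad H_j=H_{j-1}-Y_j .
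\]
\item Return $\mathsf S(H)=\sum_{j\le N}Y_j/q_j$.
\end{enumerate}
Since $H_{j-1}v_j=Hv_j-\sum_{i<j}Y_iv_j$, the procedure uses $3+N$ products with $H$.

\begin{theorem}\label{thm:est}
For every $H\succeq0$, we have $\mathsf S(H)\succeq0$ and
\[
\E\,\mathsf S(H)=H,\qquad \E\|\mathsf S(H)\|_F^2\le(\|H\|+9\ell)\tr H .
\]
The expected number of products is at most $4+\tr H/d$.
\end{theorem}

\begin{proposition}\label{prop:est}
Let $h$ be convex and $2\kappa$-smooth.
\begin{enumerate}
\item The matrix $\nabla^2h(\tilde z)$ is a $(2\kappa,0)$-estimate.
\item The matrix $\mathsf S(\nabla^2h(\tilde z))$ is a $(2\kappa+9\ell,0)$-estimate. It uses at most $4+\tr\bar H/d$ Hessian-vector products in expectation.
\item For each $b>0$, a $(2\kappa+9\ell,b)$-estimate can be computed from at most $10+2\tr\bar H/d$ evaluations of $\nabla h$ in expectation. The parameters of the procedure depend only on $d$, $\kappa$ and $b$.
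\end{enumerate}
\end{proposition}

These two results are proved in Appendices~\ref{app:est} and~\ref{app:aux}. Neither requires the Hessian to be continuous.

\section{Guarantees for Black-Box Variational Inference}\label{sec:main}

Fix an admissible pair and integers $\nu$ and $K_0$. The algorithm maintains a location $\mu_k$ and a precision matrix $P_k=(C_kC_k^\top)^{-1}$, where $C_k$ is lower triangular with positive diagonal. It starts from $\mu_0$ and $P_0=LI$, and uses the step sizes
\[
\gamma_k=16/m_k,\qquad m_k=384\nu+(k-K_0)_+ .
\]
At iteration $k$, it draws $z_k\sim p$ and a $(\nu,\gamma_k)$-estimate $\widehat H_k$ for $h_k(z)=f(\mu_k+C_kz)$, with fresh randomness. It then sets
\begin{equation}\label{eq:alg}
\begin{aligned}
\mu_{k+1}&=\mathcal P_\cM\Big(\mu_k-\frac{\gamma_k}{\alpha}\nabla f(\mu_k+C_kz_k)\Big),\\
P_{k+1}&=(1-\gamma_k)P_k+\gamma_k\,C_k^{-\top}\widehat H_kC_k^{-1}.
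\end{aligned}
\end{equation}
If the product of the factors $1-\gamma_j$ since the last reset (or since the start) has dropped below $1/2$, we \emph{reset} $P_{k+1}$ by raising to $\alpha$ each eigenvalue smaller than $\alpha$. Thus $P_k\succeq\frac\alpha2I$ for all $k$, and every $h_k$ is $2\kappa$-smooth, as Proposition~\ref{prop:est} requires.

After $K_0+K$ iterations, the output $(\bar\mu,\bar C)$ is the average of the $(\mu_k,C_k)$ over $K_0\le k<K_0+K$, with weights proportional to $m_k-1$. The symmetric scale $(\bar C\bar C^\top)^{1/2}$ describes the same distribution.

\begin{theorem}\label{thm:main}
Let $(\alpha,\cM)$ be admissible, $R\ge\|\mu_0-\mu_*\|$, and
\[
\nu=\lceil2\kappa+9d\log(ed)\rceil,\qquad K_0=\lceil384\nu\log(4\kappa+\alpha R^2)\rceil .
\]
Given $E\ge78K_0$, run \eqref{eq:alg} with $K=\lfloor E/78\rfloor$ and the third estimate of Proposition~\ref{prop:est}. Then the expected number of evaluations of $\nabla f$ is at most $E$, and
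\[
\E[\cL(\bar\mu,\bar C)]-\cL(\mu_*,\Sigma_*)\lesssim\frac{d\kappa+d^2\log(ed)}{E}.
\]
With the pairs of Corollary~\ref{cor:adm}, this gives the following bounds.
\begin{enumerate}
\item If $p$ is log-concave and $\sigma\ge\|\Sigma_*\|$, then
\begin{equation}\label{eq:convexrate}
\E\,\Delta(\bar\mu,\bar C)\lesssim\frac{dL^2\sigma^3(\sigma+R)\log^2(2L\sigma^2)+d^2\log(ed)}{E}.
\end{equation}
\item If $f$ is $m$-strongly convex, then $\E\,\Delta(\bar\mu,\bar C)\lesssim\big(dL/m+d^2\log(ed)\big)/E$.
\end{enumerate}
The same holds for the second estimate, counting Hessian-vector products as evaluations. If a full Hessian counts as one evaluation, then the first estimate with $\nu=\lceil2\kappa\rceil$ gives these bounds without the term $d^2\log(ed)$.
\end{theorem}

\begin{remark}[Comparison with the $E^{-1/2}$ rate]
Take $R=\|\mu_0-\mu_*\|$, $\sigma=\|\Sigma_*\|$ and the initial scale $L^{-1/2}I$, which is also the choice recommended in \cite{LMVR}. Up to constants, the two bounds of \cite[Theorem~4]{LMVR} are at least $X_1/\sqrt E$ and $X_2/\sqrt E$, where
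\[
X_1=\sqrt d\,L(R^2+\|\Sigma_*\|_F^2),\qquad X_2=L(R^2+d\sigma^2).
\]
Since $L\Sigma_*^2\succeq I$, we have $d^2+dL^2\sigma^3(\sigma+R)\lesssim\min(X_1,X_2)^2$. So, up to logarithms, \eqref{eq:convexrate} is at most the square of the better of those two bounds. The second case of Theorem~\ref{thm:main} needs neither log-concavity nor a fourth moment of $p$. It covers every Student family with finite variance.
\end{remark}

\begin{remark}[Linear algebra]
With the second estimate, rank-one updates of $C_k^{-1}$ implement \eqref{eq:alg} in $O(d^2)$ operations per query. Only the resets need an eigendecomposition. There are at most $2\sum_k\gamma_k=O(K_0/\nu+\log E)$ of them, whereas the number of decompositions in \cite[Theorem~4]{LMVR} grows like $\sqrt E$.
\end{remark}

We turn to optimality. Let $\cC$ be the class of functions $f\in C^2(\R^d)$ with $\nabla f(0)=0$ and $\frac12I\preceq\nabla^2f\preceq\frac\kappa2I$.

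\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p$ be Gaussian, $\kappa\ge8$ and $d+\kappa\le E\le\exp(cd^{1/4})$. Consider an adaptive randomized algorithm that makes at most $E$ queries in expectation on each $f\in\cC$ and outputs $(\hat\mu,\hat\Sigma)$.
\begin{enumerate}
\item If a query $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$, then for some $f\in\cC$,
\[
\E\,\Delta(\hat\mu,\hat\Sigma)\ge\frac{c\,d^2}{E\log^8E}.
\]
\item Even if a query returns $f(x)$, $\nabla f(x)$ and the whole of $\nabla^2f(x)$, then for some $f\in\cC$,
\[
\E\,\Delta(\hat\mu,\hat\Sigma)\ge\frac{c\,d\kappa}{E\log^{39}E}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $f\in\cC$ and $x=\mu_*+\Sigma_*z$, \eqref{eq:opt} gives $\frac12\|\mu_*\|^2\le\E\ip{\nabla f(x)}{x}=d$. So Theorem~\ref{thm:main} applies on $\cC$ with $\mu_0=0$ and $R^2=2d$. Consequently, for $\varepsilon\le1$ and $\log(\kappa/\varepsilon)$ at most a small multiple of $d^{1/4}$, the query complexity of Gaussian VI on $\cC$ is
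\[
\widetilde\Theta\Big(\frac{d^2+d\kappa}{\varepsilon}\Big)\ \text{ with gradients},\qquad
\widetilde\Theta\Big(\frac{d\kappa}{\varepsilon}\Big)\ \text{ with full Hessians}.
\]
The functions of $\cC$ satisfy Assumption~\ref{ass}. Hence no rate $E^{-1-\delta}$ with $\delta>0$ and constants polynomial in $d$ is possible in the convex setting either.

\section{Convergence of the preconditioned method under a general curvature estimate}\label{sec:general}

Theorem~\ref{thm:main} follows from a statement that holds for any estimate. Let $t_k$ be the trace of the matrix $\bar H$ associated with $h_k$. It governs both the noise and the cost of iteration $k$.

\begin{theorem}\label{thm:general}
Let $(\alpha,\cM)$ be admissible and $R\ge\|\mu_0-\mu_*\|$. Suppose that $\nu\ge2\kappa$ and $K\ge K_0\ge384\nu\log(4\kappa+\alpha R^2)$. Then \eqref{eq:alg} satisfies
\[
\E\,\Delta(\bar\mu,\bar C)\le\frac{7296\,\nu d}{K},\qquad\sum_{k<K_0+K}\E\,t_k\le28dK .
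\]
\end{theorem}

The proof, given in Appendix~\ref{app:general}, measures the error in the scale in a way that does not depend on coordinates. For $P\succ0$, let $\beta_1,\dots,\beta_d$ be the eigenvalues of $(\Sigma_*P\Sigma_*)^{1/2}$ and define
\[
D(P)=\sum_i(\beta_i-1-\log\beta_i),\qquad U(P)=-2\sum_i\log\beta_i .
\]
The sum $\sum_i\beta_i$ is concave in $P$. For this reason, the second-order error in part (a) below does not grow with the distance to the optimum.

\begin{lemma}\label{lem:pot}
Let $C$ be invertible, $P=(CC^\top)^{-1}$ and $B=(C^{-1}\Sigma_*^2C^{-\top})^{1/2}$. Then $B$ has eigenvalues $\beta_i$, and the following hold.
\begin{enumerate}
\item[(a)] If $G\succeq-I/2$ is symmetric and $P'=C^{-\top}(I+G)C^{-1}$, then
\[
U(P')\le U(P)-\tr G+\|G\|_F^2,\qquad 2D(P')\le2D(P)+\ip{G}{B-I}+\|G\|_F^2 .
\]
\item[(b)] With $\bar H$ associated with $z\mapsto f(\mu+Cz)$,
\[
\ip{\nabla_\mu\cL(\mu,C)}{\mu_*-\mu}+\ip{\bar H-I}{B-I}\le-\Delta(\mu,C)-D(P).
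\]
\item[(c)] A reset increases neither $U$ nor $D$.
\item[(d)] We have $|U(P)|\le2D(P)+2d$ and $\sum_i|\beta_i-1|\le2D(P)+d$.
\end{enumerate}
\end{lemma}

\section{Conclusion and Perspectives}\label{sec:conclusion}

BBVI attains the rate $E^{-1}$ without strong convexity. For strongly log-concave targets in high dimension, our bounds determine the query complexity of Gaussian VI up to logarithms, jointly in $d$, $\kappa$ and $\varepsilon$.

The results have four limitations. First, they concern the method \eqref{eq:alg} rather than plain projected SGD, and the budget is met in expectation. Second, in the convex case the tuning uses the upper bounds $R$ and $\sigma$, while \cite{LMVR} needs only $L$. If they are unknown, letting them grow slowly with the budget gives a gap $O(\omega(E)/E)$ for all large $E$, for any prescribed $\omega(E)\to\infty$. Third, \eqref{eq:convexrate} is quadratic in $L\sigma^2$, and we do not know whether this is optimal. Fourth, the gradient-only estimate uses very small increments and an auxiliary convex projection. It serves to settle the query complexity, and the version with Hessian-vector products is the one meant for implementation. Adapting to an unknown $\alpha$ and treating nonconvex $f$ are natural next questions.

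\appendix

\section{Related works}\label{app:related}

\paragraph{SGD for BBVI.}
The convex analyses \cite{DGG,LMVR,VAF} treat \eqref{eq:P} as a general convex problem whose gradient noise satisfies the Blum--Gladyshev condition. They do not use the curvature implied by \eqref{eq:opt}. In the strongly convex Gaussian case, \cite{Diao,Kim26} use full Hessians, and \eqref{eq:varmu} is an elliptic counterpart of their variance bounds. The complexity quoted from \cite{Kim26} has an additional term of order $\kappa^2$. It controls $m$ times the squared Wasserstein distance to the optimum, which is at most $2\Delta$.

\paragraph{Natural gradients.}
The precision update in \eqref{eq:alg} is the usual natural-gradient update for Gaussians \cite{KR}, here paired with a Euclidean step on the location. For strongly log-concave targets, Lai and Chen \cite{LC} show that natural-gradient VI reaches a gap $\varepsilon$ with $\widetilde O(d\kappa_{\rm aff}^4/\varepsilon)$ gradients and Hessians. Their condition number $\kappa_{\rm aff}$ is affine invariant and can be much smaller than $\kappa$, so our bound does not imply theirs. Their local spectral estimates are the closest precedent we know for Theorem~\ref{thm:growth}. Our two-phase step sizes and averaging weights are standard \cite{Stich}.

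\paragraph{Randomized linear algebra.}
The partial sums of the $Y_j$ are Nystr\"om approximations. We track the trace of their residual as in the analysis of randomly pivoted Cholesky \cite{RPC}. Bounding the Frobenius error of a low-rank approximation by the trace is the idea behind Hutch++ \cite{Hutch}, and removing bias by random truncation follows \cite{RG}. The random finite-difference scale of Appendix~\ref{app:aux} is an instance of quantitative differentiation \cite{Dor}.

\paragraph{Lower bounds.}
Park, Jang and Chen \cite{PJC} hide one steep spherical cap in dimension $\Theta(\log^2\kappa)$. They also give accelerated upper bounds under the further assumption of a Lipschitz Hessian. The second part of Theorem~\ref{thm:lower} uses the same hiding mechanism, with many caps in many blocks, to capture the dependence on $d$ and $\varepsilon$. The first part uses a different construction. Conditioning a Gaussian matrix on adaptive measurements, as we do there, is familiar from matrix-vector lower bounds \cite{BHSW}.

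\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:growth}}\label{app:growth}

Put $\kappa_*=L\sigma^2\ge1$, so that $h_*$ is $\kappa_*$-smooth. For $a\in\R^d$ and symmetric $A$, let
\[
\cD(a,A)=\E h_*(z+a+Az)-\E h_*(z)-\tr A .
\]
This function is convex. By \eqref{eq:opt}, it is nonnegative and $\cD(0,A)\le\frac{\kappa_*}2\|A\|_F^2$.

\paragraph{Step 1: translations.} We show that
\begin{equation}\label{eq:transl}
\cD(a,0)\ge\frac{\|a\|^2}{4\lambda(\|a\|+2\lambda)}.
\end{equation}
After a rotation, $a$ is a nonnegative multiple of $e_1$. Write $z=(z_1,w)$ and $g=\partial_1h_*$. The function $g$ is nondecreasing and $\kappa_*$-Lipschitz in its first variable.

Given $w$, the law of $z_1$ is symmetric and log-concave. Let $\sigma_w^2$ be its variance and $\bar F$ its survival function. Its density is maximal at $0$. The value there is at least $1/(\sqrt{12}\sigma_w)$, since a density bounded by $M$ has variance at least $1/(12M^2)$. The hazard rate of a log-concave law is nondecreasing, so it is at least $1/(2\sigma_w)$ to the right of $0$. Using symmetry and unimodality, we get for all $x\in\R$ and $s>0$
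\[
\Prob(x-s<z_1<x\mid w)\ge\bar F(|x|)-\bar F(|x|+s)\ge\bar F(|x|)\big(1-e^{-s/(2\sigma_w)}\big)\ge\frac{s\,\bar F(|x|)}{s+2\sigma_w}.
\]
Integrate against $\partial_1g(x,w)\,dx$ and average over $w$. With $Y=|g(z)-g(0,w)|$, and since $\E g(z)=0$,
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\cD(se_1,0)=\E[g(z+se_1)-g(z)]\ge\E\Big[\frac{sY}{s+2\sigma_w}\Big].
\end{equation}

By \eqref{eq:opt} and symmetry, $\E[Y|z_1|]=1$. Let $\Omega=\{|z_1|\le\lambda,\ \sigma_w\le\lambda\}$. Since $Y\le\kappa_*|z_1|$, for $q\ge2$ we have
\[
\E[Y|z_1|\mathbf 1_{\Omega^c}]\le\kappa_*\lambda^{2-q}\big(\E|z_1|^q+\E\sigma_w^q\big)\le2\kappa_*\lambda^{2-q}\,\E|z_1|^q .
\]
The variable $z_1$ is log-concave with unit variance, so $(\E|z_1|^q)^{1/q}\lesssim q$ by Borell's inequality \cite{BGVV}. With $q=2+\log_2(4\kappa_*)$ and $c_1$ large enough, the last display is at most $1/2$. Hence $\E[Y\mathbf 1_\Omega]\ge1/(2\lambda)$, and \eqref{eq:deriv} is at least $s/(2\lambda(s+2\lambda))$. Integrating in $s$ gives \eqref{eq:transl}.

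\paragraph{Step 2: changes of scale.}
Write $\mu=\mu_*+\Sigma_*a$ and $\Sigma^2=\Sigma_*(I+A)^2\Sigma_*$, with $A$ symmetric and $I+A\succ0$. Then $s=\|a\|$ and
\[
\Delta=\cD(a,A)+\tr A-\log\det(I+A),
\]
which is convex in $(a,A)$ and vanishes at $(0,0)$. The inequality $x-\log(1+x)\ge x^2/(2+2|x|)$ gives $\|A\|_F^2\le2(1+\|A\|_F)\Delta$.

If $\Delta\le1$, it follows that $\|A\|_F\le3$, and then that $\|A\|_F^2\le8\Delta$. By \eqref{eq:transl} and convexity,
\[
\frac{s^2}{8\lambda(s+4\lambda)}\le\cD(a/2,0)\le\tfrac12\cD(a,A)+\tfrac12\cD(0,-A)\le3\kappa_*\Delta .
\]
If $\Delta>1$, the point $(a,A)/\Delta$ has gap at most $1$. So $s'=s/\Delta$ satisfies $s'^2\le24\kappa_*\lambda(s'+4\lambda)$, which implies $s'\le48\kappa_*\lambda$. The stated bound follows in both cases. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

Assume $H\ne0$, and define $Y_j$ and $H_j$ for all $j\le d$, with $(v_j)$ independent of $(T,N)$. By Cauchy--Schwarz, $0\preceq H_j\preceq H_{j-1}$, and $H_jv_j=0$. Thus $H_d$ annihilates $v_1,\dots,v_d$, so $H_d=0$ almost surely and $H_r=\sum_{j>r}Y_j$. Averaging over $N$ gives $\E\,\mathsf S(H)=H$. Also
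\[
\E[N\mid T]=\sum_{j\le d} q_j\le1+\frac T\ell\sum_{j<d}\frac1j\le1+\frac Td,
\]
and $\E T=\tr H$. This bounds the cost.

Since $1/q_j=1+(j-1)\ell/T$,
\begin{equation}\label{eq:second}
\E\big[\|\mathsf S(H)\|_F^2\mid T,(v_j)\big]=\sum_{i,j}\frac{\ip{Y_i}{Y_j}}{q_{\min(i,j)}}=\|H\|_F^2+\frac\ell T\sum_{r=1}^{d-1}\|H_r\|_F^2 .
\end{equation}
For a nonzero $A\succeq0$ and $v\sim\mathcal N(0,I)$,
\[
\E[(v^\top A^2v)(v^\top Av)]=\tr A^2\tr A+2\tr A^3\le3\|A\|_F^2\tr A .
\]
Cauchy--Schwarz then gives
\[
\|A\|_F^4=(\E\,v^\top A^2v)^2\le\E\Big[\frac{v^\top A^2v}{v^\top Av}\Big]\cdot3\|A\|_F^2\tr A .
\]
Applied conditionally to $A=H_r$, this shows that $\E\|H_r\|_F^2\le3\tr H\cdot\E\tr Y_{r+1}$. Summing over $r$ yields $\sum_r\E\|H_r\|_F^2\le3(\tr H)^2$.

Finally, $T/\tr H$ is a convex combination of variables with law $\chi_3^2/3$. As $\E[1/\chi^2_3]=1$, Jensen's inequality gives $\E[1/T]\le3/\tr H$. Take expectations in \eqref{eq:second} and use $\|H\|_F^2\le\|H\|\tr H$. \qed

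\subsection{Proof of Lemma \ref{lem:pot}}

By polar decomposition, $C^{-1}\Sigma_*=BO$ with $O$ orthogonal. So $\Sigma_*P\Sigma_*=O^\top B^2O$, and $B$ has eigenvalues $\beta_i$.

(a) We have $U(P')=U(P)-\log\det(I+G)$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. This gives the first bound. Next, $\Sigma_*P'\Sigma_*=O^\top XO$ with $X=B(I+G)B$. Expanding $\|B^{-1/2}X^{1/2}-B^{1/2}\|_F^2\ge0$ gives
\[
2\tr X^{1/2}\le\tr(B^{-1}X)+\tr B=2\tr B+\ip GB .
\]
The second bound follows, since $2D=2\sum_i\beta_i-2d+U$.

(b) As $(CB)(CB)^\top=\Sigma_*^2$, the pair $(\mu_*,CB)$ minimizes $\cL$. By convexity of $f$,
\[
-\Delta(\mu,C)=\cL(\mu_*,CB)-\cL(\mu,C)\ge\ip{\nabla_\mu\cL}{\mu_*-\mu}+\ip{\bar H}{B-I}-\log\det B .
\]
It remains to substitute $-\log\det B=D(P)-\ip I{B-I}$.

(c) A reset does not decrease $\det P$, so it does not increase $U$. For $D$, let $Q$ be the positive part of $\alpha I-P$, and put $P_s=P+sQ$ for $s\in[0,1]$. Choose a common orthonormal eigenbasis $(v_i)$, with eigenvalues $q_i$ for $Q$ and $\lambda_i$ for $P_s$. Apply (a) with $C=P_s^{-1/2}$ and $G=\epsilon CQC$, and let $\epsilon\downarrow0$. Writing $B_s$ for the corresponding $B$, we obtain
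\[
2\frac{d}{ds}D(P_s)\le\sum_i\frac{q_i}{\lambda_i}\big(\ip{v_i}{B_sv_i}-1\big).
\]
If $q_i>0$, then $\lambda_i\le\alpha$, so $\ip{v_i}{B_sv_i}\le\|B_sv_i\|=\sqrt{\lambda_i}\,\|\Sigma_*v_i\|\le1$. The derivative is therefore nonpositive.

(d) Let $\phi(x)=x-1-\log x$. From $2\log x\le x$ one gets $|\log x|\le\phi(x)+1$ and $|x-1|\le2\phi(x)+1$ for all $x>0$. Sum over the $\beta_i$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Write $\Delta_k$, $D_k$, $U_k$ for the values at iteration $k$, and $\E_k$ for the expectation given the past. Define
\[
\Phi_k=\tfrac\alpha2\|\mu_k-\mu_*\|^2+2D_k .
\]
We abbreviate $\gamma=\gamma_k$. Note that $\gamma\nu\le1/24$ and $\nu\ge2\kappa\ge2$.

\paragraph{Step 1: one iteration.}
Since $\widehat H_k\succeq0$, we have $\E_k\|\widehat H_k-I\|_F^2\le\nu(t_k+2d)$. Apply Lemma~\ref{lem:pot}(a) with $G=\gamma(\widehat H_k-I)$, followed by (c). The bias of $\widehat H_k$ is at most $\gamma$ in operator norm, and (d) bounds its product with $B-I$. Thus
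\begin{align}
2\E_kD_{k+1}&\le2D_k+\gamma\ip{\bar H-I}{B-I}+\gamma^2(2D_k+d)+\gamma^2\nu(t_k+2d),\notag\\
\E_kU_{k+1}&\le U_k-\gamma(t_k-d-\gamma d)+\gamma^2\nu(t_k+2d)\le U_k-\tfrac\gamma2t_k+3\gamma d .\label{eq:U}
\end{align}
Nonexpansiveness of $\mathcal P_\cM$ and \eqref{eq:varmu} give
\[
\tfrac\alpha2\E_k\|\mu_{k+1}-\mu_*\|^2\le\tfrac\alpha2\|\mu_k-\mu_*\|^2+\gamma\ip{\nabla_\mu\cL}{\mu_*-\mu_k}+\gamma^2\kappa(\Delta_k+t_k/2).
\]
Add this to the bound on $D_{k+1}$. Using Lemma~\ref{lem:pot}(b) and then admissibility, we get
\begin{equation}\label{eq:Phi}
\begin{aligned}
\E_k\Phi_{k+1}&\le\Phi_k-\gamma\big(\tfrac34\Delta_k+\tfrac12D_k\big)+3\gamma^2\nu(t_k+d)\\
&\le(1-\tfrac\gamma4)\Phi_k-\tfrac\gamma2\Delta_k+3\gamma^2\nu(t_k+d).
\end{aligned}
\end{equation}
As $t_k\le2\kappa d$, all the expectations below are finite by induction.

\paragraph{Step 2: removing $t_k$.}
Let $W_k=U_k+\Phi_k+2d$. By Lemma~\ref{lem:pot}(d), $0\le W_k\le2\Phi_k+4d$. Adding \eqref{eq:U} and \eqref{eq:Phi} gives
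\[
\E_kW_{k+1}\le W_k-\tfrac\gamma4t_k+4\gamma d .
\]
Put $\Psi_k=\Phi_k+12\nu\gamma_kW_k$, so that $\Phi_k\le\Psi_k\le2\Phi_k+48\nu\gamma_kd$. Since $\gamma_{k+1}\le\gamma_k$, we may bound $\Psi_{k+1}$ by $\Phi_{k+1}+12\nu\gamma_kW_{k+1}$. The terms in $t_k$ then cancel:
\[
\E_k\Psi_{k+1}\le\Psi_k-\tfrac\gamma4\Phi_k-\tfrac\gamma2\Delta_k+51\gamma^2\nu d .
\]
With $\psi_k=\E\Psi_k$, it follows that
\begin{equation}\label{eq:rec}
\psi_{k+1}\le(1-\tfrac{\gamma_k}8)\psi_k-\tfrac{\gamma_k}2\E\Delta_k+57\gamma_k^2\nu d .
\end{equation}

\paragraph{Step 3: the rate.}
At $P_0=LI$, all the $\beta_i$ lie in $[1,\sqrt\kappa]$. Hence $U_0\le0$ and $\psi_0\le d(4\kappa+\alpha R^2)$. During the first $K_0$ iterations $\gamma_k=1/(24\nu)$, so
\[
\psi_{K_0}\le e^{-K_0/(192\nu)}\psi_0+19d\le20d .
\]
Recall that $m_0=384\nu\ge768$. For $k\ge K_0$, multiply \eqref{eq:rec} by $m_k(m_k-1)$:
\[
m_k(m_k-1)\psi_{k+1}+8(m_k-1)\E\Delta_k\le(m_k-1)(m_k-2)\psi_k+38m_0d .
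\]
This telescopes. For every $k\ge K_0$,
\begin{equation}\label{eq:tel}
(m_k-1)(m_k-2)\psi_k+8\sum_{j=K_0}^{k-1}(m_j-1)\E\Delta_j\le20m_0^2d+38m_0d(k-K_0)\le38m_0m_kd .
\end{equation}
Take $k=n:=K_0+K$. Then $m_n\le2K$, and the weights $m_j-1$ sum to at least $K^2/2$. By convexity of $\cL$ over triangular scales, $\E\,\Delta(\bar\mu,\bar C)\le19m_0d/K=7296\nu d/K$.

\paragraph{Step 4: the traces.}
For $k\ge K_0$, \eqref{eq:tel} gives $\psi_k\le40d$, so $u_k=\E U_k$ satisfies $|u_k|\le42d$. Summation by parts and $u_0\le0$ give
\[
\sum_{k<n}m_k(u_k-u_{k+1})=m_0u_0+\sum_{K_0<k<n}u_k-m_{n-1}u_n\le126dK .
\]
By \eqref{eq:U}, $\E t_k\le m_k(u_k-u_{k+1})/8+6d$. Since $n\le2K$, the sum of the $\E t_k$ is at most $28dK$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Theorem~\ref{thm:general} applies to each estimate of Proposition~\ref{prop:est} and gives the bounds on the gap. With the third estimate, iteration $k$ uses at most $11+2t_k/d$ gradients in conditional expectation. The expected total is at most $22K+56K\le E$. For the second and first estimates, the totals are at most $38K$ and $4K$. \qed

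\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

If $c$ is small, the hypotheses force $d$ and $E$ to exceed any given constant. Let $n=\lceil10^4E\rceil$. On each $f\in\cC$, the algorithm makes more than $n$ queries with probability at most $10^{-4}$. To prove a lower bound of order $\varepsilon$, it is thus enough to construct a random $f$ such that every deterministic algorithm with $n$ queries satisfies
\begin{equation}\label{eq:goal}
\Prob\big(f\in\cC\text{ and }\Delta(\hat\mu,\hat\Sigma)\ge\varepsilon\big)\ge10^{-3}.
\end{equation}

Both parts use the following fact. A polynomial of degree at most two in independent Gaussians, or in independent uniform signs, has $L^4$ norm at most three times its $L^2$ norm \cite{OD}. If $Z$ is a sum of squares of such polynomials, then $\E Z^2\le81(\E Z)^2$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Prob(Z\ge\E Z/2)\ge1/324 .
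\end{equation}

\subsubsection*{First part}

\paragraph{Construction.}
Let $r=\lfloor d/3\rfloor$, and single out three disjoint groups $y,w,w'\in\R^r$ of coordinates of $x$. Let $k$ be the least positive integer with $\lfloor r/k\rfloor2^k\ge32n$. Put $B=\lfloor r/k\rfloor$ and $M=B2^k$. Then $32n\le M\le64n$ and $k\lesssim\log E$. Take disjoint blocks $y_1,\dots,y_B\in\R^k$ of $y$.

Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $j=(b,s)$ with $b\le B$ and $s\in\{\pm1\}^k$, let
\[
\rho_j(y)=\prod_{i\le k}\chi(ks_iy_{b,i}).
\]
Near any point, at most one $\rho_j$ per block is nonzero; call these indices active. All the $\rho_j$ have the same standard Gaussian mean $\bar\rho$, and $\bar\rho\gtrsim2^{-k}$. Draw independent $\xi_j,\xi_j'\sim\mathcal N(0,I_r/r)$ and set
\[
f(x)=\tfrac12\|x\|^2+\tau V(x),\qquad V(x)=\sum_j\rho_j(y)\sin\ip{\xi_j}{w}\,\sin\ip{\xi_j'}{w'},\qquad\tau=c_2k^{-3}.
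\]

There are at most $2^r$ ways to choose one index per block. For each choice, the $B\times r$ matrix of the selected $\xi_j$ has norm at most $4$ with probability at least $1-e^{-2r}$, by Gaussian concentration. The same holds for the $\xi_j'$. So all these bounds hold together with probability $1-o(1)$.

As a function of the $k+2$ variables $(y_b,\ip{\xi_j}w,\ip{\xi_j'}{w'})$, each summand of $V$ has a Hessian of norm $O(k^3)$. On the above event, therefore, $\|\nabla^2V\|\lesssim k^3$ everywhere. We fix the absolute constant $c_2$ so that $\|\tau\nabla^2V\|\le10^{-3}$ on this event. Then $f\in\cC$.

Under the standard Gaussian law, oddness of the sine gives $\E\nabla V=0$. It also shows that the only nonzero blocks of $\E\nabla^2V$ are the $(w,w')$ block and its transpose. That block equals $\bar\rho X/e$, where
\[
X=\sum_je^{1-(\|\xi_j\|^2+\|\xi_j'\|^2)/2}\,\xi_j\xi_j'^\top .
\]
Let $X_0=\sum_j\xi_j\xi_j'^\top$. The summands are independent and centered, so $\E\|X_0\|_F^2=M$ and $\E\|X-X_0\|_F^2\lesssim M/r$.

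\paragraph{The queries do not determine $X$.}
Collect all the $\xi_j,\xi_j'$ in a vector $\Xi\in\R^{2Mr}$. A query $(x,v)$ can be answered with at most $8r$ adaptive linear measurements of $\Xi$. First measure $\ip{\xi_j}w$, $\ip{\xi_j}{v_w}$, $\ip{\xi_j'}{w'}$ and $\ip{\xi_j'}{v_{w'}}$ for the active $j$, which takes at most $4B$ measurements. Only the $w$ and $w'$ components of $\nabla V(x)$ and $\nabla^2V(x)v$ are then missing. They are linear combinations of the $\xi_j$ or the $\xi_j'$ with known coefficients, and take $4r$ measurements.

Condition successively on all the measurements. The law of $\Xi$ is then Gaussian with covariance $Q/r$, where $Q$ is an orthogonal projector with $\tr(I-Q)\le8rn\le Mr/4$. Each entry of $X_0$ is a quadratic form $\Xi^\top A_{il}\Xi$ with $A_{il}$ symmetric. Here $4A_{il}^2$ is the projector onto the $i$th coordinates of the $\xi_j$ and the $l$th coordinates of the $\xi_j'$, so $\sum_{i,l}A_{il}^2=\frac r4I$. The conditional variance of this entry is at least
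\[
\frac2{r^2}\|QA_{il}Q\|_F^2\ge\frac2{r^2}\big(\|A_{il}\|_F^2-2\|(I-Q)A_{il}\|_F^2\big).
\]
These variances sum to at least $\frac1{2r}\big(2Mr-2\tr(I-Q)\big)\ge3M/4$.

By \eqref{eq:PZ}, any $\hat X$ computed from the answers satisfies $\|\hat X-X_0\|_F^2\ge3M/8$ with probability at least $1/324$. By Markov's inequality, $\|X_0\|_F\le32\sqrt M$ and $\|X-X_0\|_F\le\sqrt M/10$ outside an event of probability $1/1024+o(1)$. Thus, with probability at least $10^{-3}$, the Hessian bound holds and
\begin{equation}\label{eq:Xhard}
\|\hat X-X\|_F\ge\sqrt M/2,\qquad\|X\|_F\le33\sqrt M .
\end{equation}

\paragraph{A small gap would determine $X$.}
Write $\theta=(\mu,\Sigma)$ with $\Sigma$ symmetric, and split $\cL=\cL_0+\mathcal V$ with $\mathcal V(\theta)=\tau\E V(\mu+\Sigma z)$. Under the Hessian bound, $\nabla\mathcal V$ is $10^{-3}$-Lipschitz. The map $\nabla\cL_0(\theta)=(\mu,\Sigma-\Sigma^{-1})$ is $3$-Lipschitz on the convex set $\{\Sigma\succeq I/\sqrt2\}$, which contains the minimizer $\theta_*$.

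Let $g=\nabla\mathcal V(0,I)=(0,\tau\E\nabla^2V)$, and let $\hat\theta$ be the output. Since $\cL$ is $\frac12$-strongly convex, $\|\theta_*-(0,I)\|\le2\|g\|$ and $\|\hat\theta-\theta_*\|\le2\sqrt\Delta$. Project $\hat\theta$ onto the set above, and let $\hat g$ be the value of $-\nabla\cL_0$ at the projected point. As $-\nabla\cL_0(\theta_*)=\nabla\mathcal V(\theta_*)$,
\[
\|\hat g-g\|\le6\sqrt\Delta+2\cdot10^{-3}\|g\| .
\]
Take for $\hat X$ the $(w,w')$ block of $\hat g$, multiplied by $e/(\tau\bar\rho)$. Since $\|g\|=\sqrt2\,\tau\bar\rho\|X\|_F/e$, \eqref{eq:Xhard} yields
\[
\Delta\gtrsim\tau^2\bar\rho^2M\gtrsim\frac{\tau^2B^2}{M}\gtrsim\frac{d^2}{k^8n}.
\]
This proves \eqref{eq:goal} for the first part.

\subsubsection*{Second part}

\paragraph{Construction.}
Define $q$ and $t>0$ by $q=e^{-t^2/2}=1/(1000n)$, and now set
\[
k=\lceil t^8\rceil\le d,\qquad B=\lfloor d/k\rfloor,\qquad M=\lfloor1/(\kappa q)\rfloor\ge1,\qquad r=\sqrt k+t^2 .
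\]
Let $\rho\in C^2(\R)$ vanish on $(-\infty,0]$, with $\rho''(s)=\min(s,1)$ for $s\ge0$. Let $\chi:\R^k\to[0,1]$ be smooth, equal to $1$ for $\|x\|\le r+1$ and to $0$ for $\|x\|\ge r+2$, with first and second derivatives of norm $O(1)$. For independent uniform unit vectors $u_{bj}\in\R^k$, put
\[
f_b(x)=\tfrac12\|x\|^2+\tfrac\kappa4\rho(\|x\|-r)+\frac\kappa{k^4}\sum_{j\le M}\chi(x)\,\rho(\ip{u_{bj}}x-t).
\]
We call the last $M$ summands \emph{walls}. Let $f$ be the sum of the $f_b(x_b)$ over $B$ disjoint blocks of coordinates, plus half the squared norm of the remaining coordinates.

A uniform unit vector in $\R^k$ satisfies $\Prob(\ip u{e_1}\ge s)\le e^{-ks^2/2}$ for $s\geq0$ \cite{Ball}. Since $k/(r+2)^2\ge1-4/t^2$,
\begin{equation}\label{eq:cap}
\Prob(|\ip ux|\ge t-1/t)\le2e^{-(t^2-6)/2}\le41q\qquad\text{whenever }\|x\|\le r+2 .
\end{equation}
Let $\mathcal G$ be the event that, in every block and for every $\|x\|\le r+2$, at most $k^2$ indices satisfy $|\ip{u_{bj}}x|\ge t$. This ball has a $1/t$-net with at most $k^k$ points. At each net point, the number of indices with $|\ip{u_{bj}}x|\ge t-1/t$ is binomial with mean at most $41Mq\le6$. Since $B\le E\le e^k$,
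\[
\Prob(\mathcal G^c)\le Bk^k(6e/k^2)^{k^2}=o(1).
\]

On $\mathcal G$, the sum of the walls of a block has a Hessian of norm $O(\kappa k^{-4}\cdot k^2\cdot k)=O(\kappa/k)$. This Hessian is positive semidefinite outside the shell $r+1\le\|x\|\le r+2$. The Hessian of $\frac\kappa4\rho(\|x\|-r)$ lies between $0$ and $\frac\kappa4I$, and on the shell it is at least $\frac{\kappa}{8(r+2)}I$, which dominates $O(\kappa/k)$. So $I\preceq\nabla^2f\preceq\frac\kappa2I$ and $f\in\cC$ on $\mathcal G$.

\paragraph{The gap in one block.}
Assume that $\mathcal G$ holds. Let $\cL_b$ be the objective for $f_b$, and $\Delta_b$ its gap at the $b$th marginal $(\hat\mu_b,\hat\Sigma_b)$ of the output. Entropy is subadditive, with equality for product laws, so $\Delta\ge\sum_b\Delta_b$.

Consider $x=\mu+\Sigma z$ in $\R^k$, with $\|\mu\|\le2/t$ and $\|\Sigma-I\|\le t^{-3}$. The event $\|x\|>r$ implies $\|z\|\ge\sqrt k+t^2/2$, which has probability at most $e^{-t^4/8}$. Since $\kappa,M,k\le1/q$, dropping the radial term and replacing $\chi$ by $1$ changes the expected gradients and Hessians below by $O(q^2)$.

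For a unit vector $u$, standardizing $\ip ux$ turns both thresholds $t$ and $t+1/t$ into $t+O(1/t)$. Gaussian tail estimates and $\rho'(1/t)=1/(2t^2)$ then give
\begin{equation}\label{eq:tails}
q/t^3\lesssim\E\rho'(\ip ux-t)\lesssim q,\qquad\E\rho''(\ip ux-t)\lesssim q .
\end{equation}
As $\kappa Mq\le1$, throughout this region of parameters
\[
\|\nabla_\mu\cL_b-\mu\|+\|\nabla^2_\mu\cL_b-I\|_F\lesssim k^{-4}.
\]
At $(0,I)$, Gaussian integration by parts gives $\nabla_\Sigma\cL_b=\nabla_\mu^2\cL_b-I$. By strong convexity, the minimizer of $\cL_b$ is thus within $O(k^{-4})$ of $(0,I)$.

Call block $b$ \emph{near} if $\|\hat\mu_b\|\le1/t$ and $\|\hat\Sigma_b-I\|\le t^{-3}$. In a near block, the step $-\frac12\nabla_\mu\cL_b$ stays in the region above, where $\nabla_\mu^2\cL_b\preceq2I$. In the other blocks we use strong convexity. This gives
\begin{equation}\label{eq:blocks}
\Delta_b\ge\tfrac14\|\nabla_\mu\cL_b(\hat\mu_b,\hat\Sigma_b)\|^2\ \text{ if $b$ is near},\qquad\Delta_b\gtrsim t^{-6}\ \text{ otherwise}.
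\end{equation}

\paragraph{Most walls are never seen.}
Say that wall $(b,j)$ is \emph{touched} if some query has $\|x_b\|\le r+2$ and $|\ip{u_{bj}}{x_b}|\ge t$. Until this happens, the run coincides with the run on the function without that wall, which is independent of $u_{bj}$. By \eqref{eq:cap}, each wall is touched with probability at most $41qn=0.041$. So, with probability at least $0.8$, the event $\mathcal G$ holds and at least $BM/2$ walls are untouched.

Condition on all the pairs $\{\pm u_{bj}\}$, which determine $\mathcal G$. The algorithm is then a decision tree that reads the sign of $u_{bj}$ only when that wall is touched. Condition also on its leaf. The output is now fixed, and the signs $s_{bj}$ of the untouched walls are independent and uniform. In a near block,
\[
\nabla_\mu\cL_b(\hat\mu_b,\hat\Sigma_b)=g_b+\sum_{j\text{ untouched}}s_{bj}v_{bj}
\]
with fixed vectors $g_b$ and $v_{bj}$. For $x=\hat\mu_b+\hat\Sigma_bz$, \eqref{eq:tails} gives
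\[
\|v_{bj}\|=\frac\kappa{2k^4}\E\big[\rho'(\ip{u_{bj}}x-t)+\rho'(-\ip{u_{bj}}x-t)\big]+O(q^2)\ge\eta:=\frac{c_3\kappa q}{k^4t^3}
\]
for an absolute $c_3>0$. In a block that is not near, \eqref{eq:blocks} gives $\Delta_b\ge M\eta^2$, because $M\eta^2\lesssim k^{-8}t^{-6}$.

On the event of probability $0.8$ above, $\Delta$ is therefore at least a sum of squares of affine functions of the signs, with conditional mean at least $BM\eta^2/8$. By \eqref{eq:PZ}, with probability at least $0.8/324$ we have $f\in\cC$ and
\[
\Delta\ge\frac{BM\eta^2}{16}\gtrsim\frac{d\kappa q}{k^9t^6}\gtrsim\frac{d\kappa}{E\log^{39}E}.
\]
This proves \eqref{eq:goal} for the second part. \qed

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
The Hessian of $h$ exists almost everywhere and is bounded. By the divergence theorem, the mean of $\nabla h(z)z^\top$ over the sphere of radius $r$ equals $r^2/d$ times the mean of $\nabla^2h$ over the ball of radius $r$. Averaging over $r=\|z\|$ gives the identity.

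For \eqref{eq:varmu}, let $x,x'$ be independent copies of $\mu+Cz$. By cocoercivity of $\nabla f$,
\[
\E\|\nabla f(x)-\E\nabla f(x)\|^2=\tfrac12\E\|\nabla f(x)-\nabla f(x')\|^2\le\tfrac L2\E\ip{\nabla f(x)-\nabla f(x')}{x-x'}=L\tr\bar H .
\]
Moreover $\|\E\nabla f(x)\|^2\le2L\Delta$, because $\Delta(\cdot,C)$ is nonnegative and $L$-smooth.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
The first two claims follow from Lemma~\ref{lem:stein}, Theorem~\ref{thm:est} and $0\preceq\nabla^2h\preceq2\kappa I$. For the third, we approximate products by gradient differences, uniformly in $h$, and then show that $\mathsf S$ tolerates the error.

\emph{Step 1: differences at a random scale.}
Fix an integer $J\ge2$. Put $s_j=J^{-j-1}$ and $\delta_j^2=s_j^2-s_{j+1}^2$, and let $h^{(j)}$ be the convolution of $h$ with $\mathcal N(0,s_j^2I)$. Then
\begin{equation}\label{eq:moll}
\sup_x\|\nabla h^{(j)}(x)-\nabla h(x)\|\le2\kappa\sqrt d\,s_j .
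\end{equation}
Let $x_0=\tilde z$, and let the increments $x_{j+1}-x_j\sim\mathcal N(0,\delta_j^2I)$ be independent. The matrices $A_j=\nabla^2h^{(j)}(x_j)$ form a martingale with $0\preceq A_j\preceq2\kappa I$. Hence
\[
\sum_{j<J}\E\|A_{j+1}-A_j\|_F^2\le4\kappa^2d .
\]
Draw $j$ uniformly from $\{0,\dots,J-1\}$, write $A=A_j$, and define
\[
y(v)=\frac{\nabla h(x_j+\delta_jv)-\nabla h(x_j-\delta_jv)}{2\delta_j}.
\]
Consider the map $v\mapsto\nabla h^{(j+1)}(x_j+\delta_jv)/\delta_j-Av$ for $v\sim\mathcal N(0,I)$. Its Jacobian has the law of $A_{j+1}-A_j$. The second moment of its odd part is at most its variance. By the Gaussian Poincar\'e inequality, this is at most $4\kappa^2d/J$ on average over $j$ and $x_j$. Combining this with \eqref{eq:moll} and $s_{j+1}^2/\delta_j^2\le1/J$, we obtain
\begin{equation}\label{eq:fd}
\E\|y(v)-Av\|^2\le16\kappa^2d/J .
\end{equation}
By Lemma~\ref{lem:stein}, $\E A=\E A_0=\E[\nabla h^{(0)}(z)z^\top]$. So $\|\E A-\bar H\|\le2\kappa\sqrt d/J$.

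\emph{Step 2: stability.}
Fix $\zeta\in(0,1)$ and let $\mathcal K=\{H:\zeta I\preceq H\preceq(2\kappa+\zeta)I\}$. We imitate $\mathsf S(A+\zeta I)$ as follows. For a matrix $V$ of probes, compute the columns $y(v)+\zeta v$ and project the resulting matrix onto the compact convex set $\mathcal KV=\{HV:H\in\mathcal K\}$. Use the projection in place of $(A+\zeta I)V$. This is done once for the three trace probes and once for $v_1,\dots,v_N$. The output is positive semidefinite and costs $2(3+N)$ gradients. The projection does not increase the Frobenius error.

Couple the exact and the imitated procedure by using the same probes, and the same uniform variable to draw $N$. For almost every choice of probes, $T$, the $1/q_i$ and the $Y_i$ are continuous functions of the products in $\mathcal KV$. Indeed, all denominators are positive when $H\succ0$ and the $v_i$ are linearly independent. By compactness these functions are uniformly continuous, with moduli that do not depend on $h$. By \eqref{eq:fd}, the differences between the two values of $N$ and between the two outputs tend to zero in probability as $J\to\infty$, uniformly in $h$.

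Both outputs have Frobenius norm at most
\[
\sqrt d\,(2\kappa+1)\Big(1+\frac{3(d-1)\ell}{\zeta\sum_{i\le3}\|v_i'\|^2}\Big),
\]
which is square integrable. So the differences between their means, their second moments and their expected numbers of probes also tend to zero, uniformly in $h$. By Theorem~\ref{thm:est}, the exact procedure has mean $\E A+\zeta I$, second moment at most $(2\kappa+\zeta+9\ell)(\tr\E A+\zeta d)$, and at most $4+\zeta+\tr\E A/d$ probes in expectation. Since $\tr\bar H\le2\kappa d$, choosing first $\zeta$ small and then $J$ large, in terms of $d$, $\kappa$ and $b$ only, proves the claim.
\end{proof}

\end{document}
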